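# Fewer Blocking Variables Can Cost Exponentially: Fu&Malik, PM2 and Cutting Planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Partial MaxSAT algorithm PM2 replaces the many blocking variables of Fu&Malik by one per clause, and adds *at least* constraints that count nested cores. We ask how each of these changes affects the refutations that the underlying solver must find. We treat cardinality constraints as linear inequalities, without auxiliary variables, and let the solver use cutting planes. We give hitting set instances that Fu&Malik solves by unit propagation alone, for a suitable choice of minimal cores, while every run of PM2 needs an exponentially long refutation. We give other instances that PM2 solves with polynomial refutations, for a suitable choice of non-minimal cores, and that become exponentially hard for every choice of cores when the *at least* bound of each core is lowered to one. Exponential means $2^{N^{\Omega(1)}}$ for formulas of size $N$.

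## 1 Introduction

A MaxSAT solver must find a good assignment and show that there is no better one. Core-guided solvers do the second task through a sequence of satisfiability calls, relaxing one unsatisfiable core after each call. The relaxation they use determines what has to be proved in the later calls.

The algorithm of Fu and Malik [8] gives a clause a new blocking variable each time it appears in a core. Ansótegui, Bonet and Levy [2] introduced PM2, which has only one blocking variable per clause. For each core, PM2 requires at least as many true blocking variables in it as there are cores nested in it. They prove PM2 correct by showing that Fu&Malik can follow any of its runs. They also give two reasons to expect it to be efficient: it has fewer variables than Fu&Malik, and its *at least* bounds can exceed one.

Later work has related the cores of the working formula to those of the input [4,14], and the computed bounds to linear programs [12]. It is known that some core sequences are exponentially harder than others [1], and that core-guided algorithms can beat resolution on the pigeonhole principle [6]. The comparator calculus [5] models core-guided inference as a proof system. To our knowledge, none of this work compares Fu&Malik with PM2 over all choices of cores, or separates either of them from cutting planes.

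We make this comparison for a solver that reasons with cutting planes on the cardinality constraints themselves, so that no CNF encoding interferes. Our contributions are the following.

(i) A family of minimum hitting set instances where Fu&Malik, with suitable cores, needs only unit propagation, although cutting planes proofs of the optimum have exponential length (Theorem 1 and Corollary 1).

(ii) An exponential lower bound for every run of PM2 on the same instances (Theorem 3). It also holds for the later version of PM2 with covers [3].

(iii) A second family where PM2, with suitable cores, has polynomial refutations, while every run is exponential if the bounds of the cores are lowered to one (Theorems 4 and 5). The lower bound also applies to msu3 [13].

Thus, in this model, the second reason given in [2] is justified by an exponential gap, and the first can fail by an exponential gap.

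Our lower bounds use the triangle formulation [17,11,9] of monotone interpolation for cutting planes [15], the approximation method [16], and blockwise density [10]. The underlying combinatorial problem is a sparse relative of the matching problem, whose monotone complexity is exponential [7]. We prove everything we need from these techniques. The main new step is in Section 5, which handles the inequalities that PM2 adds without deriving them.

## 2 Preliminaries

A formula has hard clauses, which we assume satisfiable, and a multiset of soft clauses $C_1,\dots,C_m$. A *solution* is an assignment satisfying the hard clauses. We identify it with the set $S$ of soft clauses that it falsifies. The optimum is the minimum of $|S|$.

Let $B_1,B_2,\dots$ be the sets of soft clauses returned as cores. For a set $X$ of soft clauses we write
$$\kappa_t(X)=|\{j\le t : B_j\subseteq X\}|,\qquad b(X)=\sum_{i\in X}b_i .$$
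Besides the hard clauses, call number $t$ contains the following.

- In Fu&Malik: the soft clauses $C_i\vee\bigvee_{j<t,\ i\in B_j}b_i^j$, and the equations $\sum_{i\in B_j}b_i^j=1$ for $j<t$.
- In PM2: the soft clauses $C_i\vee b_i$, the *at most* constraint $\sum_i b_i\le t-1$, and the *at least* constraints $b(B_j)\ge\kappa_j(B_j)$ for $j<t$.

To make the lower bounds more general we use two variants of PM2. The *cover* $V_j$ is the union of the cores in the connected component of $B_j$ in the intersection graph of $B_1,\dots,B_j$. Any two covers are nested or disjoint.

- $\mathrm{PM2}^+$ is PM2 with the additional constraints $b(V_j)\ge\kappa_j(V_j)$ for $j<t$.
- $\mathrm{PM2}^1$ is $\mathrm{PM2}^+$ with each constraint $b(B_j)\ge\kappa_j(B_j)$ weakened to $b(B_j)\ge1$.

A *test* of call $t$ is a pair $(D,j)$ with $j<t$ and $D\in\{B_j,V_j\}$. It stands for the constraint $b(D)\ge\kappa_j(D)$.

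Linear combinations of the cover constraints and the *at most* constraint give an *at most* constraint for each component. They also give $b_i=0$ for the clauses that lie in no core. Hence $\mathrm{PM2}^+$ subsumes the version of PM2 in [3], and $\mathrm{PM2}^1$ subsumes msu3, with polynomial overhead.

*Cutting planes* works with integer linear inequalities over 0/1 variables. Its rules are the nonnegative combination of two lines and division with rounding. A refutation ends in $0\ge1$, and its length is its number of lines. Our lower bounds use only that every rule has at most two premises and is sound for 0/1 values.

**Definition 1.** *A run is a sequence of cores $B_1,B_2,\dots$, continued until the call is satisfiable, together with a cutting planes refutation $\Pi_t$ of each unsatisfiable call $t$. The only soft clauses that $\Pi_t$ may use are those of $B_t$.*

As in [2], cores are chosen non-deterministically and need not be minimal. The next lemma is a direct form of the correctness of PM2 proved there.

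**Lemma 1.** *In a run of $\mathrm{PM2}^+$, PM2 or $\mathrm{PM2}^1$, every solution $S$ contains distinct elements $r_1,r_2,\dots$ with $r_j\in B_j$. Hence $|S\cap X|\ge\kappa_t(X)$ for all $X$ and $t$, and the number of cores equals the optimum.*

PROOF: Given $r_1,\dots,r_{t-1}$, set exactly their blocking variables to true. This satisfies all the cardinality constraints of call $t$. Since $B_t$ is a core, $S\cap B_t$ has an element different from $r_1,\dots,r_{t-1}$, which we take as $r_t$. Thus the number of cores is at most the optimum. Conversely, if call $t$ is satisfiable then some solution has cost at most $t-1$. ■

The simulation of [2] extends from cores to refutations, provided Fu&Malik includes the constraints proposed in [13]:
$$\textstyle\sum_j b_i^j\le1\quad\text{for every soft clause } C_i. \tag{1}$$

**Lemma 2.** *Every run of $\mathrm{PM2}^+$ or PM2 can be transformed into a run of Fu&Malik with (1). The cores are the same, and each refutation grows by polynomially many lines.*

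PROOF: In $\Pi_t$ substitute $\sum_{j<t,\ i\in B_j}b_i^j$ for $b_i$. This preserves both rules, and turns the soft clauses into those of Fu&Malik. The bound $b_i\le1$ becomes (1). The *at most* constraint becomes the sum of all the equations. A test $(D,j)$ follows from nonnegativity and the equations of the cores that are counted in $\kappa_j(D)$. ■

## 3 A Formula that Is Easy for Fu&Malik

Let $q$ be a sufficiently large prime and $n=q^5$. We use the geometry of Wenger [18]. The set of *points* is $\mathcal P=\mathbb F_q^5$. The set $\mathcal L$ of *lines* consists of the affine lines with direction $d_s=(1,s,s^2,s^3,s^4)$ for some $s\in\mathbb F_q$. There are $n$ lines, and each meets at most $q^2$ lines, itself included.

Number the lines $\ell_1,\dots,\ell_n$ so that consecutive ones are disjoint. To do so, list them direction by direction, and start each direction with a line that avoids the previous line. We identify a line with its number, and write $i\prec j$ if $i<j$ and $\ell_i$ meets $\ell_j$.

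The formula $\varphi_q$ has variables $y_p$ for $p\in\mathcal P$, $x_{ij}$ for $i\prec j$, and $w_{jr}$ for $1\le j,r\le n$. Let $E$ be the set of all these variables, and define
$$W_j=\{w_{j1},\dots,w_{jn}\},\qquad P_j=W_j\cup\{x_{je}:j\prec e\},$$
$$Q_j=\{y_p:p\in\ell_j\}\cup\{x_{ij}:i\prec j\},\qquad G_j=P_j\cup Q_j .$$
The hard clauses are
$$\alpha_j:\ \bigvee P_j\ \vee\bigvee_{p\in\ell_j}y_p\quad(1\le j\le n),\qquad\qquad \beta_{ij}:\ \bigvee P_j\ \vee\ x_{ij}\quad(i\prec j).$$
There is one soft clause $\neg v$ for each $v\in E$, and we identify it with $v$. This is a minimum hitting set instance of size polynomial in $q$.

We say that line $j$ is *paid* if some variable of $P_j$ is true. An unpaid line needs a true point, and needs every earlier line that meets it to be paid with a variable pointing to it. The sets $P_j$ are pairwise disjoint. For $i<j$ we have $G_i\cap P_j=\emptyset$, and $G_i\cap G_j=\emptyset$ unless $i\prec j$.

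**Theorem 1.** *The optimum of $\varphi_q$ is $n$. Fu&Malik, with or without (1), has a run on $\varphi_q$ with cores $G_1,\dots,G_n$. Each of these cores is minimal and is refuted by unit propagation.*

PROOF: Consider call $t$ restricted to the soft clauses of $G_t$. The clauses of $P_t$ have no blocking variable yet, so all the variables of $P_t$ become false. For each $i\prec t$, the clause $\beta_{it}$ makes $x_{it}$ true. The only blocking variable of $x_{it}$ belongs to core $i$. It becomes true, so the other blocking variables of core $i$ become false.

Every blocking variable of a clause $\neg y_p$ with $p\in\ell_t$ belongs to a core $i\prec t$. Hence all these $y_p$ become false, and $\alpha_t$ is falsified.

After $n$ cores the call is satisfied by making each $w_{j1}$ and its blocking variable true. By the correctness of Fu&Malik [8,2], the optimum is $n$.

For minimality, remove a clause $v$ from $G_t$ and make $w_{j1}$ true for all $j\ne t$. Unless stated otherwise, each core $j<t$ blocks $w_{j1}$.

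- If $v\in P_t$, make $v$ true.
- If $v=y_p$, make $y_p$ and all the $x_{it}$ true, and let each core $i\prec t$ block $x_{it}$.
- If $v=x_{et}$, do the same with a point $p\in\ell_e\cap\ell_t$, except that core $e$ blocks $y_p$.

In each case the restricted call is satisfied. ■

## 4 A Lower Bound for Cutting Planes

From now on,
$$k=\lfloor q^{1/4}/8\rfloor,\qquad u=46k,\qquad K=u+1,\qquad \gamma=q^{-1/4}.$$
A *packing* is a tuple $M\in\mathcal L^K$ such that no line meets two of its entries. Let $\mathcal A$ be the set of packings. Two random lines are met by a common line with probability at most $q^4/n=1/q$. Since $K^2=o(q)$, the set $\mathcal A$ has density at least $1/2$ in $\mathcal L^K$.

Let $\mathcal B=\mathcal P^u$. A tuple $U\in\mathcal B$ *hits* a set of lines if each of these lines contains an entry of $U$. Put $Y_U=\{y_p:p\in U\}$.

For a set $A$ of $x$- and $w$-variables, let $N(A)=\{j:A\cap P_j=\emptyset\}$ be its set of unpaid lines. We call $A$ *admissible* for $M$ if it satisfies all the $\beta_{ij}$, has at most one variable from each $W_j$, and has $N(A)\subseteq M$. In that case, the only hard clauses falsified by $A\cup Y_U$ are the $\alpha_j$ such that $j\in N(A)$ and $U$ misses $\ell_j$.

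Every packing has an admissible set $A_M$ of size $n-K$. For each $i\notin M$ it contains $x_{ij}$ if $i\prec j$ for some $j\in M$, and $w_{i1}$ otherwise. Such a $j$ is unique. Moreover, $i\prec j\in M$ implies $i\notin M$, so all the $\beta_{ij}$ hold. The assignment $A_M\cup Y_U$ has cost at most $n-1$, and we will show that it is hard to locate a clause that it falsifies.

A *triangle* is a set of the form $\{(M,U)\in\mathcal A\times\mathcal B:f(M)>g(U)\}$, for real functions $f$ and $g$. A *rectangle* is a product subset of $\mathcal A\times\mathcal B$. Rectangles are triangles, and so is the intersection of a triangle with a rectangle.

**Definition 2.** *Let $\Delta$ be a triangle and $\mathcal B'\subseteq\mathcal B$. A certificate for $M$ in $\Delta$ over $\mathcal B'$ is a set $Z$ of entries of $M$ that is not hit by any $U\in\mathcal B'$ with $(M,U)\in\Delta$. The triangle is simple if every $M$ has a certificate of size at most $k$ over $\mathcal B$. A derivation is a sequence of triangles, each of which is simple or is contained in the union of two earlier ones, possibly equal.*

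The empty set is simple. So is any triangle in which all pairs have $j\in M$ and $U$ missing $\ell_j$, for a fixed $j$. The next lemma gives the two ways in which we extend derivations.

**Lemma 3.** *Suppose that a derivation is given.*

*(a) Let $R$ be a rectangle and $\Pi$ a refutation. On $R$, give each variable of $\Pi$ a 0/1 value that depends only on $M$ or only on $U$. Suppose that, for each axiom of $\Pi$, the set of pairs of $R$ that violate it is simple or is contained in a triangle of the derivation. Then we can reach $R$ by appending $|\Pi|$ triangles.*

*(b) Let $\Delta$ be a triangle and $c:\mathcal B\to\{0,\dots,r\}$. Suppose that each set $\{(M,U)\in\Delta:c(U)=i\}$ is empty or is contained in a triangle of the derivation. Then we can reach $\Delta$ by appending $r+1$ triangles.*

PROOF: For (a), append for each line of $\Pi$ the set of pairs of $R$ that violate it. This is a triangle because the line is linear. A pair that violates a conclusion violates a premise, and every pair violates $0\ge1$. For (b), append $\{(M,U)\in\Delta:c(U)\le i\}$ for $i=0,\dots,r$. ■

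A random tuple $F\in\Omega^r$ is *dense* if $\Pr[F_I=z]\le(\gamma|\Omega|)^{-|I|}$ for every set of coordinates $I$ and every $z$. The following two lemmas adapt an argument of [10] to our geometry.

**Lemma 4.** *If $\mathcal F\subseteq\Omega^r$ has density at least $\gamma^s$, we can fix at most $s$ coordinates so that a uniform element of the resulting nonempty subfamily is dense on the other coordinates.*

PROOF: Let $\delta(I,z)$ be the density in $\Omega^{r-|I|}$ of the subfamily with $F_I=z$. Choose $(I,z)$ to maximize $\gamma^{|I|}\delta(I,z)$. The maximum is at least $\gamma^s$, so $|I|\le s$. Fixing a further set $I'$ of coordinates multiplies $\delta$ by at most $\gamma^{-|I'|}$, which is the required inequality. ■

**Lemma 5.** *Let $r\le2k$, and let $F\in\mathcal L^r$ and $U\in\mathcal P^r$ be independent and dense. With positive probability, $U_i\in F_i$ for all $i$.*

PROOF: All norms are taken with respect to uniform probability measures. Let $H(\ell,p)=\frac nq[p\in\ell]-1$. As an operator, $H$ sends a function $g$ on points to its average on each line minus its global mean.

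On the lines of direction $d_s$, the mean square of $Hg$ is the sum of $|\hat g(\xi)|^2$ over the nonzero frequencies $\xi$ with $\xi\cdot d_s=0$. A nonzero $\xi$ satisfies this equation for at most four values of $s$. Hence $\|H\|\le2/\sqrt q=2\gamma^2$.

The probability in the statement, multiplied by $(n/q)^r$, equals
$$\mathbb E\prod_i\bigl(1+H(F_i,U_i)\bigr)=\sum_{I\subseteq[r]}\langle f_I,H^{\otimes I}g_I\rangle,$$
where $f_I$ and $g_I$ are the probability densities of $F_I$ and $U_I$. These have mean $1$ and are bounded by $\gamma^{-|I|}$, so their norms are at most $\gamma^{-|I|/2}$. The term for $I=\emptyset$ is $1$, and every other term has absolute value at most $(2\gamma)^{|I|}$. The sum is therefore at least $2-(1+2\gamma)^{2k}\ge2-e^{1/2}>0$. ■

**Theorem 2.** *Every derivation that contains $\mathcal A\times\mathcal B$ has at least $q^{k/5}$ triangles.*

PROOF: Let $\varepsilon=\gamma^{u-2k}=q^{-11k}$. We process the triangles in order, deleting elements of $\mathcal A$ and $\mathcal B$. The invariant is that, in every processed triangle, every surviving $M$ has a certificate of size at most $k$ over the surviving $U$'s. Deletions do not destroy certificates, and simple triangles require no deletions.

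Let $\Delta=\{f(M)>g(U)\}$ be contained in the union of two processed triangles, and let $\mathcal B_0$ be the current set of surviving $U$'s. By joining two certificates and padding, we give each surviving $M$ a certificate $Z_M$ in $\Delta$ over $\mathcal B_0$ that is a subsequence of $M$ of length exactly $2k$.

For each set $Z$ of at most $k$ lines, let $\mathcal U_Z$ consist of the $\varepsilon|\mathcal B|$ elements of $\mathcal B_0$ with smallest $g$ among those that hit $Z$. If fewer elements hit $Z$, take all of them. Delete all the sets $\mathcal U_Z$.

Let $\mathcal M$ be the set of surviving packings that still have no certificate of size at most $k$ in $\Delta$ over the surviving $U$'s. Put $\mathcal F=\{Z_M:M\in\mathcal M\}\subseteq\mathcal L^{2k}$. We claim that $\mathcal F$ has density less than $\gamma^k$.

Suppose not. By Lemma 4, fixing at most $k$ coordinates gives a subfamily $\mathcal F'$ that is dense on the others. Let $Z$ be the set of fixed lines, and let $\mathcal M'=\{M\in\mathcal M:Z_M\in\mathcal F'\}$. Choose $M_0\in\mathcal M'$ with smallest $f$. Since $Z$ is not a certificate for $M_0$, some surviving $U_0$ hits $Z$ and has $g(U_0)<f(M_0)$. As $U_0$ survived, $\mathcal U_Z$ has density exactly $\varepsilon$, and $g\le g(U_0)$ on it. Consequently
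$$\mathcal M'\times\mathcal U_Z\subseteq\Delta .$$
By Lemma 4, a subfamily of $\mathcal U_Z$ is dense on at least $2k$ coordinates. By Lemma 5, some $U\in\mathcal U_Z$ hits the unfixed entries of $Z_M$ for some $M\in\mathcal M'$. This $U$ also hits $Z$, so it hits $Z_M$. That is impossible, because $U\in\mathcal B_0$ and $Z_M$ is a certificate over $\mathcal B_0$. The claim follows.

We now delete $\mathcal M$, which restores the invariant. Every packing in $\mathcal M$ has a subsequence in $\mathcal F$, so $\mathcal M$ has density at most $2^K\gamma^k$ in $\mathcal L^K$.

Assume that there are fewer than $q^{k/5}$ triangles. The deleted packings have total density at most $(2^{47}q^{-1/20})^k<1/2$, so some $M$ survives. It has a certificate $Z$ of size at most $k$ in $\mathcal A\times\mathcal B$. Hence every $U$ that hits $Z$ has been deleted. These tuples have density at least $n^{-k}=q^{-5k}$. But the deleted tuples have density at most $q^{k/5}(n+1)^kq^{-11k}<q^{-5k}$, a contradiction. ■

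**Corollary 1.** *Every cutting planes refutation of the hard clauses of $\varphi_q$ together with $\sum_{v\in E}v\le n-1$ has length at least $q^{k/5}$.*

PROOF: Apply Lemma 3(a) to $R=\mathcal A\times\mathcal B$ with the assignment $A_M\cup Y_U$, and then Theorem 2. ■

## 5 A Lower Bound for PM2

Corollary 1 is not enough for PM2, because its *at least* constraints are added without proof. If an assignment violates the constraint of a core $X$, we can pass to the refutation that produced $X$. There it may violate the constraint of another core $D$, which leads us to $X\cap D$, and so on. Exponentially many intersections could appear in this way.

We show that few of them are needed. Each core that is contained neither in $X$ nor in $D$ supplies a spare unit of the *at most* bound. These units can be used to pay lines of the packing, and the packing has only $K$ lines.

Fix a run $B_1,\dots,B_n$ of $\mathrm{PM2}^+$ on $\varphi_q$. For $X\subseteq E$, let $J(X)=\{e:W_e\subseteq X\}$. Note that $J(X\cap D)=J(X)\cap J(D)$. Every $J(B_i)$ is nonempty. Otherwise, choosing one variable from each $W_e\setminus B_i$ would give a solution disjoint from $B_i$, contrary to Lemma 1.

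**Definition 3.** *A position for a packing $M$ is a tuple $(X,t,c,A)$ such that $B_t\subseteq X\subseteq E$, $0\le c\le u$, $A$ is admissible for $M$, $N(A)\subseteq J(X)$, and*
$$|A\cap X|+c<\kappa_t(X). \tag{2}$$
*It is final if $|N(A)|\le k$. The initial positions are $(E,n,c,A_M)$ for $0\le c\le u$.*

Consider a non-final position, and let $O=\{i<t:B_i\not\subseteq X\}$, so that $|O|=t-\kappa_t(X)$. Call $i\in O$ *rich* if $|J(B_i)\cap N(A)|>k$. Let $h=\lceil\sqrt k\rceil$. The next lemma decides where the units of the cores in $O$ are spent.

**Lemma 6.** *We can choose lines $\lambda(i)\in J(B_i)$ for $i\in O$ so that the following holds for every $j<t$. If at least $h$ rich indices $i$ have $B_i\not\subseteq B_j$, then their values $\lambda(i)$ include at least $h/2$ different lines of $N(A)$.*

PROOF: For rich $i$, choose $\lambda(i)$ uniformly and independently in $J(B_i)\cap N(A)$. Choose the other values arbitrarily. Given $j$, fix $h$ of the indices in question. If they take fewer than $h/2$ values, then more than $h/2$ of them repeat an earlier value. This has probability at most $2^h(h/k)^{h/2}$, which is less than $1/n$ for large $q$. A union bound over $j$ finishes the proof. ■

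For each non-final position we fix such a $\lambda$. We also fix distinct variables $\omega(i)\in W_{\lambda(i)}\setminus A$ for $i\in O$. They exist because $|O|\le n-1$ and $A$ has at most one variable in each $W_e$.

Together with a tuple $U$ such that $|Y_U\cap X|=c$, the position defines an *associated assignment*. The true original variables are those of $A\cup Y_U$. The true blocking variables are those of
$$\bigl((A\cup Y_U)\cap X\bigr)\ \cup\ \{\omega(i):i\in O\}.$$
This assignment satisfies the soft clauses of $B_t$, because $B_t\subseteq X$. It satisfies the *at most* constraint of call $t$, because (2) gives $|A\cap X|+c+|O|\le t-1$.

Figure 1 defines the moves between positions. A legal move yields a position with a smaller value of $t$. A position is *reachable* if legal moves lead to it from an initial position.

```
input: a non-final position (X,t,c,A), a test (D,j) of call t, c' ∈ {0,...,u}
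X' := X ∩ D
A' := A
for each e ∈ N(A) do
    if e ∉ J(D) then
        add to A' a variable of W_e \ D              Pay e outside X'
    else if e = λ(i) for some i ∈ O with B_i ⊄ D then
        add to A' a variable of W_e                  Pay e with a spare unit
if |A' ∩ X'| + c' ≥ κ_j(X') then return ILLEGAL
t' := the largest i ≤ j such that B_i ⊆ X'
return (X',t',c',A')
```
**Fig. 1.** The moves between positions

**Lemma 7.** *If the associated assignment violates a test $(D,j)$, then the move with this test and $c'=|Y_U\cap X\cap D|$ is legal.*

PROOF: The violation says that
$$|A\cap X'|+c'+|\{i\in O:\omega(i)\in D\}|<\kappa_j(D).$$
We find two disjoint groups of indices in the last set.

The first group consists of the $i\le j$ with $B_i\subseteq D$ and $B_i\not\subseteq X$. For these, $\omega(i)\in B_i\subseteq D$. There are $\kappa_j(D)-\kappa_j(X')$ of them.

For the second group, consider a variable of $(A'\setminus A)\cap X'$. It pays a line $e\in J(D)$ with $e=\lambda(i)$ for some $i\in O$ such that $B_i\not\subseteq D$. Then $\omega(i)\in W_e\subseteq D$. Different variables pay different lines, so they give different indices. This group has at least $|A'\cap X'|-|A\cap X'|$ elements.

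Substituting both counts gives $|A'\cap X'|+c'<\kappa_j(X')$. ■

**Lemma 8.** *Over all packings, only $q^{O(\sqrt k)}$ triples $(X,t,c)$ occur in reachable positions.*

PROOF: Consider a sequence of moves that ends in a non-final position with sets $X^*$ and $A^*$. The set $X^*$ is the intersection of $E$ with the sets of the tests used. It is nonempty, so the covers used are nested, and their intersection is one of them.

Among the cores used as tests, choose a minimal subfamily that has the same intersection as all of them. List it as $B_{j_1},\dots,B_{j_m}$ in order of use. Then $j_1>\dots>j_m$, and no member contains another.

Let $2\le a\le m-h$, and let $(X,t,c,A)$ be the position from which the test $(B_{j_a},j_a)$ was used. We have $X\subseteq B_{j_1}$. For each $a'>a$, the index $i=j_{a'}$ has three properties.

- It belongs to $O$, because $i<t$ and $B_i\not\subseteq B_{j_1}$.
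- It satisfies $B_i\not\subseteq B_{j_a}$.
- It is rich, because $N(A^*)\subseteq J(X^*)\cap N(A)\subseteq J(B_i)\cap N(A)$ and $|N(A^*)|>k$.

There are at least $h$ such indices. By Lemma 6, this move pays at least $h/2$ lines of $N(A)$. Initially there are $K$ unpaid lines, and paid lines remain paid. Therefore $(m-h-1)h/2\le K$, which gives $m=O(\sqrt k)$.

A final position is one move away from a non-final one. Hence every reachable $X$ is an intersection of $O(\sqrt k)$ sets chosen from at most $2n$ cores and covers. There are $n(u+1)$ choices for $(t,c)$. ■

**Theorem 3.** *Every run of $\mathrm{PM2}^+$ on $\varphi_q$, and in particular every run of PM2, contains a refutation of length at least $q^{k/6}$.*

PROOF: Let $L$ be the maximum length of a refutation in the run. For each triple $\tau=(X,t,c)$ counted in Lemma 8, define the rectangle
$$R_\tau=\{M:\text{some reachable position for }M\text{ has triple }\tau\}\times\{U:|Y_U\cap X|=c\}.$$
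We derive these rectangles in increasing order of $t$. Split $R_\tau$ into two rectangles $R'$ and $R''$, where $R'$ contains the packings that have a reachable final position with triple $\tau$.

The rectangle $R'$ is simple, with $N(A)$ as certificate. Indeed, if $U$ hit $N(A)$ and $|Y_U\cap X|=c$, then $S=A\cup Y_U$ would be a solution. By (2) it would have $|S\cap X|<\kappa_t(X)$, contrary to Lemma 1.

For each packing in $R''$, fix one reachable position with triple $\tau$, and use the associated assignment. The $x$- and $w$-variables and their blocking variables depend only on $M$. The $y$-variables and their blocking variables depend only on $U$. The only axioms of $\Pi_t$ that can be violated are the clauses $\alpha_j$ and the tests.

The pairs that violate $\alpha_j$ form a simple triangle. The pairs that violate a test $(D,j)$ form a triangle $\Delta$. By Lemma 7, the part of $\Delta$ where $|Y_U\cap X\cap D|=c'$ is empty or is contained in $R_{(X\cap D,t',c')}$. Here $t'<t$ depends only on $X$, $D$ and $j$, so that rectangle is already derived. Lemma 3(b) derives $\Delta$ with $u+1$ triangles. After doing this for all the tests, Lemma 3(a) derives $R''$, and one more step gives $R_\tau$.

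Finally, the rectangles of the initial positions yield $\mathcal A\times\mathcal B$ by Lemma 3(b). The whole derivation has at most $q^{O(\sqrt k)}(L+2n(u+1)+2)$ triangles. By Theorem 2, $L\ge q^{k/6}$ for large $q$. ■

## 6 Another Formula, Easy for PM2

The previous proof depends on the fact that one spare unit is enough to pay a line. We now make lines much more expensive. PM2 can then afford to spend iterations just to state the inequalities that it will need later.

Let $\mu=3n^2$ and $T=(n-1)\mu+1$, and let $z$ be a new variable. The formula $\theta_q$ has a hard clause $C\vee z$ for each hard clause $C$ of $\varphi_q$. Its soft clauses are $\mu$ copies of $\neg v$ for each $v\in E$, and $T$ copies of $\neg z$. By Theorem 1, solutions with $z$ false cost at least $n\mu$. Hence the optimum is $T$.

For $X\subseteq E$, let $\hat X$ be the set of all copies of the clauses in $X$. Let $\Gamma_t$ be the set of the first $t$ copies of $\neg z$.

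**Theorem 4.** *PM2 has a run on $\theta_q$ whose refutations have total length polynomial in $q$.*

PROOF: Put $\mu'=\mu-2n-1$. The run is divided into phases $j=1,2,\dots$, and $t$ always denotes the number of the current call. Phase $j$ begins with $\mu'$ *main* iterations, with core $\hat G_j\cup\Gamma_t$. If $j<n$, it ends with two *auxiliary* iterations, with cores
$$(\hat E\setminus\hat P_{j+1})\cup\Gamma_t\qquad\text{and}\qquad(\hat E\setminus\hat Q_{j+1})\cup\Gamma_t .$$
We stop after $T$ iterations, which is possible because $n\mu'\ge T$.

Consecutive lines are disjoint, so every core of phase $j$ contains $\hat G_j\cup\Gamma_t$. It suffices to refute call $t$ using these soft clauses. Those of $\Gamma_t$ give $tz\le b(\Gamma_t)\le t-1$, and division gives $z\le0$.

Let $\delta=|\{i:i\prec j\}|$. We next derive
$$b(\hat P_j)\le\mu'+2n<\mu,\qquad b(\hat Q_j)\le(\delta+1)\mu'+2n<(\delta+1)\mu. \tag{3}$$
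For $j=1$, both follow from the *at most* constraint. For $j>1$, subtract from the *at most* constraint the *at least* constraint of the corresponding auxiliary core of phase $j-1$. The resulting bound is the number of iterations before call $t$ that are not counted in that *at least* constraint. These are:

- auxiliary iterations, of which there are at most $2n$;
- main iterations of phase $j$, of which there are at most $\mu'$;
- for $Q_j$ only, main iterations of the $\delta$ phases $i\prec j$.

Every other main core is contained in the auxiliary core, since the sets $\Gamma_t$ are increasing. This proves (3).

For $X\subseteq G_j$, the soft clauses give $\mu\sum_{v\in X}v\le b(\hat X)$. Dividing in (3), we obtain $\sum_{v\in P_j}v\le0$ and $\sum_{v\in Q_j}v\le\delta$. On the other hand, the $\delta+1$ hard clauses $\alpha_j\vee z$ and $\beta_{ij}\vee z$ add up to
$$(\delta+1)\Bigl(z+\sum_{v\in P_j}v\Bigr)+\sum_{v\in Q_j}v\ge\delta+1 .$$
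This is a contradiction, obtained in polynomially many lines. ■

The last theorem shows that counting nested cores is essential for this run, even when the cover constraints are available.

**Theorem 5.** *Every run of $\mathrm{PM2}^1$ on $\theta_q$ contains a refutation of length at least $q^{k/6}$.*

PROOF: Given $(M,U)$, make the variables of $A_M\cup Y_U$ true, and all other original variables, including $z$, false. Let $S$ be the set of falsified soft clauses, so that $|S|\le T-1$. As before, the pairs that falsify a given hard clause form a simple triangle.

Fix elements $r_1,\dots,r_T$ as in Lemma 1, for an arbitrary solution. For $t=1,\dots,T$ we derive the triangles
$$\Delta_t=\{S\cap B_t=\emptyset\}\qquad\text{and}\qquad\Delta'_t=\{|S\cap V_t|<\kappa_t(V_t)\}.$$

The set $\Delta_t$ is a rectangle. On it, make true the blocking variables of $r_1,\dots,r_{t-1}$. All the cardinality constraints of call $t$ hold, and so do the soft clauses of $B_t$. Lemma 3(a), applied to $\Pi_t$, derives $\Delta_t$.

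Split $\Delta'_t$ into at most $u\mu+1$ rectangles, according to the number of copies of $y$-clauses in $S\cap V_t$. On each of them, make true the blocking variables of
$$(S\cap V_t)\cup\{r_i:i<t,\ B_i\cap V_t=\emptyset\}.$$
The second set has $t-\kappa_t(V_t)$ elements, so the *at most* constraint holds. The soft clauses of $B_t$ hold too. Now consider $j<t$. If $B_j$ is disjoint from $V_t$, the elements $r_i$ satisfy the constraints of $B_j$ and $V_j$. Otherwise $B_j\subseteq V_j\subseteq V_t$, and a pair that violates one of these two constraints lies in $\Delta_j$ or $\Delta'_j$, respectively. The two parts of Lemma 3 derive $\Delta'_t$.

Finally, apply Lemma 3(a) to $\Pi_T$ on $\mathcal A\times\mathcal B$, with the blocking variables of $S$ true. The *at most* constraint and the soft clauses hold. A violated *at least* constraint again places the pair in some $\Delta_j$ or $\Delta'_j$.

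The length of this derivation is at most the maximum length of a refutation in the run times a polynomial in $q$. Theorem 2 gives the bound. ■

## 7 Comparison of the Algorithms

Table 1 collects the results. Both formulas have size polynomial in $q$, and $q^{k/6}=2^{\Omega(q^{1/4}\log q)}$. The first row corresponds to the last call of a linear search such as that of SAT4J, as described in [2]. Its lower bounds follow from those of the second row, since such a refutation gives a run in which every core is the set of all soft clauses.

**Table 1.** Total length of the refutations, for the best choice of cores.

| Algorithm | $\varphi_q$ | $\theta_q$ |
|---|---|---|
| One *at most* constraint | exponential | exponential |
| msu3, $\mathrm{PM2}^1$ | exponential | exponential |
| PM2, $\mathrm{PM2}^+$ | exponential | polynomial |
| Fu&Malik with (1) | polynomial | polynomial |

Together with Lemma 2, this gives a strict hierarchy over cutting planes. Fu&Malik with (1) polynomially simulates $\mathrm{PM2}^+$, which polynomially simulates $\mathrm{PM2}^1$, and both steps have exponential gaps. The blocking variables of Fu&Malik provide the inequality of Lemma 1 for every set at once. PM2 has to spend one unit of cost on each core whose inequality it wants to state, and Theorem 3 shows that it cannot always afford this.

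The cores of the input formula $\varphi_q$ are the supersets of its hard clauses. Corollary 1 therefore also applies to any implicit hitting set solver whose optimizer proves its bounds by cutting planes on these cores.

The results have two limitations. The upper bounds show that good sequences of cores exist, and not that a given solver finds them; the sequence in Theorem 4 uses non-minimal cores. The lower bounds do not cover CNF encodings with auxiliary variables, such as the sequential counters in the implementation of [2]. We leave open whether Theorem 3 holds for resolution with those counters, and whether the gap between Theorems 4 and 5 can be obtained with minimal cores.
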